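\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\ood}{\mathbf{OOD}}
\newcommand{\Part}{\mathbf{Part}}
\newcommand{\Vote}{\mathbf{Vote}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Vot}{Vot}
\DeclareMathOperator{\Price}{Price}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}

\title{Rank-based linkage under arbitrary augmentation:\\
voter maps and the price of functoriality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-based linkage clusters a set of objects using only each object's ranked list of neighbors. Darling, Grilliette and Logan proved that it is a functor, so that adding data does not split clusters, provided every object ranks its new neighbors after all its old ones. We remove this proviso, and determine the largest category, closed under restriction to subsets, on which rank-based linkage is a functor. We then find how many arcs the neighbor digraph needs if no cluster is ever to split. Suppose a data set grows in random order through sizes $n_0<\dots<n_r=n$, and each object lists its nearest neighbors, at least $K$ of them. Put $\Pi=1+\sum_{i\ge1}(1-n_{i-1}/n_i)$, which is at most $1+\ln(n/n_0)$. For every ranking system, an online rule avoids all splitting with exactly $Kn\Pi$ arcs in expectation. No rule improves on this in the worst case by more than a constant factor, even for metric data and with knowledge of the future. That factor tends to one as $K$ and $n_0/K$ tend to infinity.
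\end{abstract}

{\small\noindent
\textbf{Keywords:} clustering, functor, ordinal data, nearest neighbors, online algorithm\\
\textbf{MSC class:} Primary: 62H30; Secondary: 05C20, 68W27}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Data science motivation}
Someone who clusters a growing database from triplet comparisons would like three things:
\begin{enumerate}
\item[(a)] Objects which share a cluster today still share one after more data arrive.
\item[(b)] New objects may fall \emph{anywhere} in the rankings of old ones.
\item[(c)] The neighbor digraph stays sparse.
\end{enumerate}
Darling, Grilliette and Logan \cite{dgl} designed rank-based linkage with (a) in mind. We show that their algorithm, unchanged, achieves (a) and (b) together, and we determine how far (c) can then be met.

\subsection{The ordinal sum obstacle}\label{s:obstacle}
The main result of \cite{dgl}, Theorem 5.31, says that rank-based linkage with cut-off $t$ is a functor $\RR_t:\ood\to\Part$ from a category of digraphs with ordered neighbor lists to the category of partitioned sets. Morphisms of $\ood$ obey an \emph{ordinal sum} condition: a list may be extended only at its far end.

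This conflicts with (b). Take the points $\{0,3\}$ on the line, each the neighbor of the other, and insert the point $1$. Any nearest neighbor list for $0$ which retains $3$ must put the newcomer ahead of it. The example is typical: when a random data set doubles, the inclusion of nearest neighbor digraphs lies in $\ood$ with probability at most $2^{-K}$ (Proposition \ref{p:rare}).

In \cite[Section 5.7]{dgl} it is proposed to raise $K$ to a value $K'$ at which all old neighbors are retained, and it is asserted that this produces a morphism of $\ood$. The example shows that it need not. The intended conclusion, that clusters do not split, is nevertheless true and follows from Section \ref{s:functor}. However, growth from $n_0$ to $n$ objects then takes at least $Kn^2/n_0$ arcs on average, contrary to (c).

\subsection{Goal and outline of present paper}
We strengthen the theorem of \cite{dgl} in two ways, and prove that each is best possible. Definitions are collected in Section \ref{s:linkage}.
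\begin{enumerate}
\item[(a)] Section \ref{s:functor} extends $\RR_t$ to a category $\Vote$ in which each of the four conditions on morphisms of $\ood$ may fail. Theorem \ref{th:largest} shows that $\Vote$ is the \emph{largest} such category which is closed under restriction to subsets of the data.
\item[(b)] Section \ref{s:growth} gives an online choice of neighbor lists under which no insertion ever splits a cluster. In random order it uses at most $Kn(1+\ln(n/n_0))$ arcs on average. For a single new batch, of any size, it uses fewer than $2Kn$.
\item[(c)] Section \ref{s:lower}, which contains most of the work, proves a matching lower bound, with the sharp constant when $K$ and $n_0/K$ are large. It assumes only that clusters do not split, so no other choice of morphisms can evade it. The outcome is Theorem \ref{th:summary}.
\end{enumerate}

\subsection{Related literature}
Carlsson and M\'emoli \cite{car} introduced the comparison of clustering functors over nested categories. Testing on very small objects, as in Theorem \ref{th:largest}, is a device used there and by M\'emoli and Pinto \cite{mp}. The sufficiency half of that theorem adapts \cite[Lemmas 5.27 and 5.28]{dgl}. We know of no earlier extension of the theorem of \cite{dgl}.

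Ranked lists of varying length appear in Baron et al.\ \cite{pannld}. Joining each arrival to its nearest predecessors gives the on-line nearest-neighbor graph (see \cite{jw}), a version of which Pranji\'c et al.\ \cite{pra} use for spectral clustering. Our rule also admits later arrivals to old lists. Our triangle count uses the standard bounded out-degree argument, which goes back to Chiba and Nishizeki \cite{cn}. Ackerman and Dasgupta \cite{ad} study the memory needed for incremental clustering, and Lattanzi and Vassilvitskii \cite{lv} study how often cluster centers must change. Those papers concern different algorithms and different costs.

\section{Clustering based on in-sway}\label{s:linkage}

\subsection{Out-ordered digraphs}
Our objects are the partially out-ordered digraphs of \cite[Definition 5.17]{dgl}. We drop the word ``partially''.

\begin{defn}
An \emph{out-ordered digraph} $X=(S,\Gamma,\preceq)$ assigns to each $x$ in a set $S$ a set $\Gamma(x)\subseteq S$ of \emph{friends} and a partial order $\preceq_x$ on $\Gamma(x)$. Its number of arcs is $e(X):=\sum_x|\Gamma(x)|$. Two objects are \emph{acquainted} if at least one is a friend of the other. A \emph{link} $xz$ is an unordered pair of distinct objects, each a friend of the other. For distinct $x,y,z$, say that $x$ \emph{prefers $z$ to $y$} if
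\[
z\in\Gamma(x),\quad\text{and either } y\notin\Gamma(x)\text{ or } z\prec_x y .
\]
For $A\subseteq S$, the \emph{induced} digraph $X[A]$ has friend sets $\Gamma(x)\cap A$ with the restricted orders.
\end{defn}

\subsection{Voters and rank-based linkage}
\begin{defn}
An object $y\notin\{x,z\}$ \emph{votes} for the link $xz$ if:
\begin{enumerate}
\item[(V1)] $y$ is acquainted with both $x$ and $z$, and $\{x,z\}\cap\Gamma(y)\ne\emptyset$;
\item[(V2)] $x$ prefers $z$ to $y$, and $z$ prefers $x$ to $y$.
\end{enumerate}
The set of voters is $\Vot_X(xz)$, and its size is the \emph{in-sway} of $xz$. For $t\in[0,\infty]$, \emph{rank-based linkage} $\RR_t(X)$ partitions $S$ into the components of the graph of links with in-sway at least $t$.
\end{defn}

This is the partition defined in \cite{dgl}; see Lemma 5.25 and Definitions 5.26 and 5.30 there. Loops $x\in\Gamma(x)$ are permitted but do not affect it. A morphism of $\Part$ is a function which sends each block into a block.

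Being a link is a property of two objects, and voting is a property of three. Hence a pair $x,z\in A$ is a link of $X[A]$ exactly when it is a link of $X$, and then
\begin{equation}\label{e:local}
\Vot_{X[A]}(xz)=\Vot_X(xz)\cap A .
\end{equation}

\subsection{Digraphs which come from a ranking system}
A \emph{ranking system} on a finite set $U$ gives each $x\in U$ a total order $\prec_x$ on $U\setminus\{x\}$, nearest first. It need not come from a metric.

\begin{defn}
An out-ordered digraph on $S\subseteq U$ is \emph{faithful} if each $\Gamma(x)$ is an initial segment of $(S\setminus\{x\},\prec_x)$, ordered by $\prec_x$.
\end{defn}

The $K$-nearest neighbor ($K$-NN) digraph is an example. In a faithful digraph, a friend $z$ of $x$ is preferred to $y$ exactly when $z\prec_x y$ in the ranking system.

\section{Functorial properties: the largest category}\label{s:functor}

\subsection{Definitions}
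Let $X=(S,\Gamma,\preceq)$ and $X'=(S',\Gamma',\preceq')$ be out-ordered digraphs, possibly infinite, and let $f:S\to S'$.

\begin{defn}[{Neighborhood-ordinal injection, \cite[Definition 5.19]{dgl}}]\label{d:ood}
The map $f$ is a morphism of $\ood$ if, for all $x\in S$:
\begin{enumerate}
\item[(O1)] $f$ is injective;
\item[(O2)] $f(\Gamma(x))\subseteq\Gamma'(f(x))$;
\item[(O3)] $y\preceq_x z$ implies $f(y)\preceq'_{f(x)}f(z)$;
\item[(O4)] every element of $f(\Gamma(x))$ precedes every element of $\Gamma'(f(x))\setminus f(\Gamma(x))$.
\end{enumerate}
\end{defn}

\begin{defn}[Voter map]
Call $f$ a \emph{voter map} if, for each link $xz$ with $f(x)\ne f(z)$, the pair $f(x)f(z)$ is a link and $f$ maps $\Vot_X(xz)$ injectively into $\Vot_{X'}(f(x)f(z))$.
\end{defn}

Identities are voter maps. So is a composite $g\circ f$ of voter maps, since $g(f(x))\ne g(f(z))$ implies $f(x)\ne f(z)$. Let $\Vote$ be the resulting category.

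The \emph{restriction} of $f$ to $A\subseteq S$ is the map $X[A]\to X'[f(A)]$. Call a class of maps \emph{hereditary} if it is closed under restriction. In practice this means that an admissible change to the data remains admissible when some objects drop out. Both $\ood$ and, by (\ref{e:local}), $\Vote$ are hereditary.

\subsection{Examples of voter maps}
\begin{lem}\label{l:examples}
The following are voter maps:
\begin{enumerate}
\item[(a)] every morphism of $\ood$;
\item[(b)] every inclusion $X[A]\to X$;
\item[(c)] the inclusion $X\to X'$ of digraphs faithful to the same ranking system, whenever $S\subseteq S'$ and $\Gamma(x)\subseteq\Gamma'(x)$ for all $x\in S$.
\end{enumerate}
\end{lem}
\begin{proof}
Each map is injective and preserves friends, so it preserves links and (V1). It remains to show that it preserves preferences. This is immediate in (b), and follows from faithfulness in (c).

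For (a), let $x$ prefer $z$ to $y$. Then $f(z)\in\Gamma'(f(x))$, and we may assume that $f(y)\in\Gamma'(f(x))$ too. If $y\in\Gamma(x)$, then $f(z)\prec'_{f(x)}f(y)$ by (O1) and (O3). Otherwise $f(y)\notin f(\Gamma(x))$ by (O1), and (O4) gives the same conclusion.
\end{proof}

\begin{ex}\label{x:proper}
A voter map may violate any one of the conditions in Definition \ref{d:ood}. For (O1), fold two disjoint copies of a digraph onto one. For (O2), erase the arc from a digraph with two objects and one arc between them. For (O3), take $\Gamma(x)=\{z\}$, $\Gamma(z)=\{x\}$, $\Gamma(y)=\{x,z\}$, and reverse a total order on $\Gamma(y)$. For (O4), apply Lemma \ref{l:examples}(c) to the example in Section \ref{s:obstacle}.
\end{ex}

\subsection{Conclusion: the exact range of functoriality}
\begin{theorem}[Largest category]\label{th:largest}
For any function $f:S\to S'$, the following are equivalent.
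\begin{enumerate}
\item[(a)] $f$ is a voter map from $X$ to $X'$.
\item[(b)] For all $A\subseteq S$ and $t\in[0,\infty]$, $f$ restricts to a morphism $\RR_t(X[A])\to\RR_t(X'[f(A)])$.
\item[(c)] The same holds whenever $|A|\le4$ and $t\in\{0,1,2\}$.
\end{enumerate}
Consequently every $\RR_t$ is a functor $\Vote\to\Part$, with $\RR_t(f):=f$. The category $\Vote$ properly contains $\ood$, and it contains every hereditary class of maps along which rank-based linkage is functorial at all cut-offs.
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). A voter map either collapses a link, or sends it to a link with at least the same in-sway. Thus it sends each block of $\RR_t$ into a block. The same applies to its restrictions, which are voter maps.

(b)$\Rightarrow$(c) is trivial.

(c)$\Rightarrow$(a). Let $xz$ be a link with $f(x)\ne f(z)$. Taking $A=\{x,z\}$ and $t=0$ shows that $f(x)f(z)$ is a link.

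Let $y$ vote for $xz$, and take $A=\{x,y,z\}$, $t=1$. In $X'[f(A)]$ there is a path from $f(x)$ to $f(z)$ whose links all have voters. In particular $|f(A)|=3$. Among three objects at most one link has a voter: otherwise the common end of two such links would prefer each remaining object to the other. So the path is the single link $f(x)f(z)$, and $f(y)$ votes for it.

Finally let $y\ne y'$ both vote for $xz$, and take $A=\{x,z,y,y'\}$, $t=2$. Some link of $X'[f(A)]$ has two voters. Hence $|f(A)|=4$ and $f(y)\ne f(y')$.

Functoriality is (b) with $A=S$. Proper containment is Lemma \ref{l:examples}(a) with Example \ref{x:proper}. Each map in a hereditary class as described satisfies (b), and so lies in $\Vote$.
\end{proof}

\section{Data growth: anchoring the friend lists}\label{s:growth}

\subsection{Data science context: schedules}
Fix a ranking system on a set $U$ of $n$ objects, and integers
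\[
1\le K<n_0<n_1<\dots<n_r=n .
\]
The objects arrive in some order, and $S_i$ consists of the first $n_i$ arrivals. We cluster at each \emph{checkpoint} $n_i$.

\begin{defn}
A \emph{schedule} is a sequence $X_0,\dots,X_r$, where $X_i=(S_i,\Gamma_i,\preceq)$ is a faithful digraph in which every object has at least $K$ friends. It is \emph{coherent at $t$} if each inclusion is a morphism $\RR_t(X_{i-1})\to\RR_t(X_i)$, and \emph{coherent} if this holds for all $t$. Its \emph{cost} is $e(X_r)$.
\end{defn}

Probabilities and expectations refer to a uniformly random arrival order. With $n_{-1}:=0$, put
\[
\pi_i:=1-\frac{n_{i-1}}{n_i},\qquad \Pi:=\sum_{i=0}^r\pi_i .
\]
We have $\pi_i\le1$, and $\pi_i\le\ln(n_i/n_{i-1})$ for $i\ge1$. Therefore, for $0<a\le b$,
\begin{equation}\label{e:window}
\sum_{i:\ a\le n_i\le b}\pi_i\le 1+\ln(b/a).
\end{equation}
In particular $\Pi\le1+\min\{r,\ln(n/n_0)\}$.

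The category $\ood$ can seldom certify coherence, whatever the schedule.

\begin{prop}\label{p:rare}
For every ranking system and every choice of schedule, the inclusion $X_0\to X_r$ lies in $\ood$ with probability at most $(n_0/n)^K$.
\end{prop}
\begin{proof}
Let $x$ be the first arrival. Conditions (O2) and (O4) make $\Gamma_0(x)$ an initial segment of $\Gamma_r(x)$, hence of $U\setminus\{x\}$. So the $K$ nearest neighbors of $x$ in $U$ must all lie in $S_0$. This has probability $\prod_{k=1}^K(n_0-k)/(n-k)$.
\end{proof}

\subsection{The anchored schedule}
\begin{defn}
If $x$ first appears in $S_b$, let $D(x)$ be its $K$ nearest neighbors in $S_b$. Call the last of these the \emph{anchor} $x^*$. The \emph{anchored schedule} has
\[
\Gamma_i(x):=\{y\in S_i\setminus\{x\}: y\preceq_x x^*\},\qquad i\ge b .
\]
\end{defn}

Thus $X_0$ is the $K$-NN digraph, and afterwards each object befriends the newcomers which it ranks ahead of its anchor. No knowledge of future objects or checkpoints is needed.

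\begin{prop}\label{p:upper}
For every ranking system and every arrival order, the anchored schedule is coherent. For every ranking system, its expected cost is exactly $Kn\Pi$.
\end{prop}
\begin{proof}
Each $\Gamma_i(x)$ is an initial segment containing $D(x)$, so this is a schedule. Also $X_{i-1}=X_i[S_{i-1}]$. Coherence follows from Lemma \ref{l:examples}(b) and Theorem \ref{th:largest}.

Fix $x$, and condition on its first appearing in $S_i$. Then $S_i\setminus\{x\}$ is a uniform $(n_i-1)$-subset of the totally ordered set $U\setminus\{x\}$. It cuts the remaining $n-n_i$ objects into $n_i$ gaps, possibly empty. Every sequence of gap lengths with this total is equally likely, so each gap has mean length $(n-n_i)/n_i$. The set $\Gamma_r(x)$ consists of $D(x)$ and the first $K$ gaps. Its conditional mean size is therefore
\begin{equation}\label{e:mean}
K+K\,\frac{n-n_i}{n_i}=\frac{Kn}{n_i}.
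\end{equation}
The conditioning event has probability $(n_i-n_{i-1})/n$. Summing over $i$ and $x$ gives $Kn\Pi$.
\end{proof}

\begin{rem}
The common list length $K'$ of \cite[Section 5.7]{dgl} must reach the anchor of the first arrival. By (\ref{e:mean}), $\E K'\ge Kn/n_0$, so that method costs at least $Kn^2/n_0$ on average. Anchoring replaces the factor $n/n_0$ by $\Pi$.
\end{rem}

\subsection{Compute effort}
Some anchored lists are long, so the $O(nK^2)$ bound of \cite{dgl} does not apply directly. As there, we count the work done once the friend lists are known.

\begin{prop}\label{p:work}
In the anchored schedule, the in-sway of all links can be kept current through all checkpoints by testing at most $2K\,e(X_r)$ triples in total. The expected number of tests is at most $2nK^2\Pi$.
\end{prop}
\begin{proof}
If $xz$ is a link and $x$ arrived before $z$, then $x\in D(z)$. Consider each ordered pair $(z,y)$ of acquaintances at the first checkpoint where both are present. For each $x\in D(z)\setminus\{y\}$ which arrived before $z$, test whether $xz$ is a link with voter $y$. This finds each vote once, as soon as its three objects are present. By (\ref{e:local}) no answer changes later. There are at most $2e(X_r)$ such ordered pairs.
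\end{proof}

\section{Lower bounds: the price of functoriality}\label{s:lower}

\subsection{Overview}
A coherent schedule need not keep any old link or voter. It may hold an old cluster together by new links through new objects, and so might be much cheaper than anchoring. We construct metric spaces in which every such replacement is expensive. Throughout this section a schedule may depend on the whole ranking system and the whole arrival order.

Let $N(s)$ be the number of objects with at least $s$ friends in $X_r$. Each checkpoint will give a bound on $N$ at one scale, and these bounds add up.

\begin{lem}\label{l:sum}
Let $\alpha,\beta>0$ and $I\subseteq\{0,\dots,r\}$. If $\E N(\alpha n/n_i)\ge\beta n_i$ for all $i\in I$, then
\[
\E\, e(X_r)\ge\alpha\beta n\sum_{i\in I}\pi_i .
\]
\end{lem}
\begin{proof}
For $s>0$ let $I_s:=\{i\in I:s\le\alpha n/n_i\}$. If $I_s$ has largest element $k$, then
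\[
\E N(s)\ge\beta n_k\ge\beta\sum_{i\in I_s}(n_i-n_{i-1}).
\]
The outer inequality also holds when $I_s$ is empty. Integrate it, using $e(X_r)=\int_0^\infty N(s)\,ds$.
\end{proof}

Call $T\subseteq U$ \emph{tight} if each member ranks all other members ahead of all non-members. Such sets are also known as Apresjan clusters, or nice clusters \cite{ad}. A link \emph{leaves} $T$ if exactly one end is in $T$. By (V2), in a faithful digraph,
\begin{equation}\label{e:tight}
\text{a link which leaves a tight set has no voter in that set.}
\end{equation}

\subsection{Construction of the hub space}
The space has a large crowd whose members all rank certain groups of hubs in the same order. A sample which catches few hubs gives them very high in-sway. The remaining structure ensures that only objects with long lists can sustain this in-sway later.

Fix $0<\eps\le1/10$. Define integers by
\[
L_0:=0,\qquad a_j:=1+\lfloor\eps L_{j-1}\rfloor,\qquad L_j:=L_{j-1}+2a_j ,
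\]
and let $J$ be the largest index with $L_J\le\eps^2n$. For $1\le j\le J$ take disjoint sets of sizes
\[
|A_j|=|B_j|=a_j,\qquad |W_j|=L_{j-1}.
\]
Put $H_j:=A_j\cup B_j$ and $C_j:=H_j\cup W_j$. Members of the sets $H_j$ are \emph{hubs}. The set $H_{\le j}:=H_1\cup\dots\cup H_j$ has size $L_j$. Since $L_{j-1}\le a_j/\eps$,
\[
\sum_{j}|C_j|\le L_J\Bigl(1+\frac1{2\eps}\Bigr)\le\frac{L_J}{\eps}\le\eps n .
\]
Complete these sets to a set $U$ of $n$ objects by adding a \emph{crowd} $V$. Then $|V|\ge(1-\eps)n\ge L_J$.

List the unordered pairs of $U$ in the following tiers, in any order where none is specified:
\begin{enumerate}
\item pairs within a single $A_j$, $B_j$ or $W_j$;
\item pairs between $A_j$ and $B_j$, for any $j$;
\item pairs between $H_j$ and $W_j$, for any $j$;
\item pairs between $H_j$ and $V$, in increasing order of $j$;
\item pairs between $H_j$ and $\bigcup_{k\ne j}W_k$, in increasing order of $j$;
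\item the remaining pairs of non-hubs;
\item pairs between $H_j$ and $H_k$ with $j\ne k$.
\end{enumerate}
Assign strictly increasing distances in $[1,2]$ along this list. The triangle inequality is then automatic (compare \cite{bar}). Call the ranking system of this metric the \emph{hub space}. By tiers 1--3, all the sets $A_j$, $B_j$, $W_j$, $H_j$ and $C_j$ are tight.

\begin{lem}[Voters have long lists]\label{l:long}
In any faithful digraph on the whole hub space, every voter for a link leaving $A_j$ has at least $L_{j-1}$ friends.
\end{lem}
\begin{proof}
Let $y$ vote for $xz$, where $x\in A_j$ and $z\notin A_j$. By (V1), some $u\in\{x,z\}$ is a friend of $y$. By faithfulness, so is everything which $y$ ranks before $u$.

\emph{Case 1: $y\in C_j$.} By (\ref{e:tight}), $z\in C_j$. If $z\in W_j$, the link would leave both $H_j$ and $W_j$, and $y$ could lie in neither. So $z\in B_j$. The link then leaves $A_j$ and $B_j$, so $y\in W_j$. Hence $\Gamma(y)$ contains $(W_j\setminus\{y\})\cup\{u\}$, which has $L_{j-1}$ elements.

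In the other cases $y\notin C_j$. Note that if $y\in C_k$, then $x\notin C_k$, so $z\notin C_k$ by (\ref{e:tight}), and thus $u\notin C_k$.

\emph{Case 2: $y\notin C_j$ and $y$ is not a hub.} The pair $xy$ is in tier 4 or 5. Since $z\prec_x y$, the pair $xz$ is not in tier 7. So either $u\in H_j$, or $u$ is a non-hub and $uy$ is in tier 6. Either way $y$ ranks all $L_{j-1}$ members of $H_{\le j-1}$ before $u$.

\emph{Case 3: $y\in H_k$ with $k\ne j$.} If $u\notin V$, then $uy$ is in tier 5 or 7, so $V\subseteq\Gamma(y)$, and $|V|\ge L_{j-1}$. If $u\in V$, then $u=z$. As $x\prec_z y$, the order within tier 4 gives $k>j$. Now $W_k\subseteq\Gamma(y)$, and $|W_k|=L_{k-1}\ge L_{j-1}$.
\end{proof}

Say that $S_i$ \emph{exposes} $H_j$ if it meets both $A_j$ and $B_j$, and $|S_i\cap H_{\le j}|\le K$.

\begin{lem}\label{l:expose}
If $S_i$ exposes $H_j$, then every coherent schedule has $N(L_{j-1})\ge|S_i\cap V|$.
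\end{lem}
\begin{proof}
Choose $x\in S_i\cap A_j$ and $z\in S_i\cap B_j$, and put $t:=|S_i\cap V|$. The tight set $H_j$ has at most $K$ members in $S_i$, so $xz$ is a link of $X_i$. Each $y\in S_i\cap V$ ranks $H_{\le j}$ first, so has both $x$ and $z$ as friends in $X_i$. It satisfies (V2) because $H_j$ is tight. Thus $xz$ has in-sway at least $t$.

By coherence, $X_r$ contains a path from $x$ to $z$ whose links have in-sway at least $t$. One of these links leaves $A_j$. Apply Lemma \ref{l:long} to its voters.
\end{proof}

\subsection{Sampling from the hub space}
\begin{lem}\label{l:scale}
If $\eps^{-2}\le\ell\le\eps^2n$, then some $j\in\{1,\dots,J\}$ satisfies
\[
L_j\le\ell,\qquad L_{j-1}\ge(1-5\eps)\ell,\qquad a_j\ge\eps\ell/2 .
\]
\end{lem}
\begin{proof}
Take the largest $j$ with $L_j\le\ell$. Since $L_1=2$, we have $1\le j\le J$. The recursion gives $L_{k}+\eps^{-1}\le(1+2\eps)(L_{k-1}+\eps^{-1})$ for all $k\ge1$. Using this twice, with $L_{j+1}>\ell$,
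\[
L_{j-1}\ge(1+2\eps)^{-2}\ell-\eps^{-1}\ge(1-4\eps)\ell-\eps\ell .
\]
Finally $a_j\ge\eps L_{j-1}\ge\eps\ell/2$.
\end{proof}

\begin{prop}\label{p:hub}
Suppose $K\ge\eps^{-3}$ and $n_i\ge K\eps^{-2}$. For every choice of coherent schedule on the hub space,
\[
\E\, N\bigl((1-6\eps)Kn/n_i\bigr)\ge(1-5\eps)\,n_i .
\]
\end{prop}
\begin{proof}
Write $m:=n_i$ and $\ell:=(1-\eps)Kn/m$. Then $\eps^{-2}\le\ell\le\eps^2n$. Take $j$ from Lemma \ref{l:scale}, so that $L_{j-1}\ge(1-6\eps)Kn/m$.

The hypergeometric variable $Z:=|S_i\cap H_{\le j}|$ has mean $mL_j/n\le(1-\eps)K$, and its variance is at most its mean. Chebyshev's inequality gives
\[
\PP(Z>K)\le\frac{1}{\eps^2K}\le\eps .
\]
Next, $ma_j/n\ge\eps(1-\eps)K/2\ge1/\eps$. Hence
\[
\PP(S_i\cap A_j=\emptyset)\le(1-a_j/n)^m\le e^{-1/\eps}\le\eps ,
\]
and likewise for $B_j$. So $S_i$ exposes $H_j$ with probability at least $1-3\eps$.

This event is determined by the set $S_i\cap H_{\le j}$. Condition on any value of that set for which the event occurs. The rest of $S_i$ is then a uniform subset of $U\setminus H_{\le j}$ of a fixed size, at least $m-K$. So $|S_i\cap V|$ has conditional mean at least $(1-\eps)(m-K)$. By Lemma \ref{l:expose}, and since $K\le\eps^2m$,
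\[
\E N(L_{j-1})\ge(1-3\eps)(1-\eps)(1-\eps^2)\,m\ge(1-5\eps)\,m .
\]
As $N$ is non-increasing, the result follows.
\end{proof}

\subsection{Points on a line}
A second example handles small $K$. It also shows that, for fixed $K$, the factor $\Pi$ is needed even on the real line and at a single cut-off.

Let $u_k$ be the integer obtained by reading the binary digits of $k$ in base three, and put $U:=\{u_0,\dots,u_{n-1}\}$. This classical set has no three-term arithmetic progression, because $u_a+u_c=2u_b$ involves no carries in base three and so forces $a=b=c$. Distance therefore defines a ranking system without ties.

For $s=2^h$, an \emph{$s$-block} is a subset of $U$ of the form $\{u_{qs},\dots,u_{(q+1)s-1}\}$. It has diameter $(3^h-1)/2$, and is at distance at least $(3^h+1)/2$ from the rest of $U$. Hence it is tight.

\begin{prop}\label{p:line}
For each integer $t\ge0$ there is $c_t>0$ with the following property. On this ranking system, for all $K>t$ and all checkpoints, every choice of schedule coherent at $t$ has expected cost at least $c_t\,n\Pi$.
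\end{prop}
\begin{proof}
Put $p:=t+2\le K+1$. Consider a checkpoint $m=n_i$ with $2p\le m\le n/(16p)$. Choose a power of two $s$ with $n/(16m)<s\le n/(8m)$, so that $s>p$. There are at least $2m$ disjoint $4s$-blocks. Fix one, $T$, and split it into its four $s$-blocks, or quarters.

A \emph{pattern} consists of one point from the first quarter, one from the second, and $t$ from the third. There are $s^2\binom st\ge(s/p)^p$ patterns. Each is contained in $S_i$ with probability at least $(m/(2n))^p$. Given this, the expected number of further points in $S_i\cap T$ is at most $4sm/n\le1/2$, so with probability at least $1/2$ there are none. Summing over disjoint events,
\[
\PP(S_i\cap T\text{ is a pattern})\ge\frac12\Bigl(\frac{sm}{2pn}\Bigr)^p\ge\frac12(32p)^{-p}.
\]

Suppose $S_i\cap T$ is a pattern. Its points are pairwise linked in $X_i$, because $T$ is tight and $p-1\le K$. The first half of $T$ is tight, so the last $t$ points vote for the link between the first two. By coherence at $t$, some link of $X_r$ leaves the first quarter. That quarter is tight, so the end inside it has at least $s$ friends. Summing over $T$ gives
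\[
\E\,N\bigl(n/(16m)\bigr)\ge(32p)^{-p}\,m .
\]

By (\ref{e:window}), the checkpoints not considered contribute at most $d:=2+\ln(32p^2)$ to $\Pi$. Lemma \ref{l:sum} gives expected cost at least $\frac1{16}(32p)^{-p}\,n(\Pi-d)$. This suffices if $\Pi\ge2d$. Otherwise use $e(X_r)\ge n\ge n\Pi/(2d)$.
\end{proof}

\subsection{Conclusion: anchoring is optimal}
Given $K$ and the checkpoints, define
\[
\Price:=\max_{\text{ranking systems on }n\text{ objects}}\ 
\E\Bigl[\ \min_{\text{coherent schedules}}e(X_r)\Bigr].
\]
The minimum is inside the expectation, so the schedule may be chosen with hindsight. Without coherence the value would be $Kn$.

\begin{theorem}[SUMMARY]\label{th:summary}
Under the anchored schedule, rank-based linkage never splits a cluster, for any ranking system, arrival order and cut-off. There is an absolute constant $c>0$ such that, for all $1\le K<n_0<\dots<n_r=n$,
\[
c\,Kn\Pi\le\Price\le Kn\Pi .
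\]
If $0<\eps\le1/10$, $K\ge\eps^{-3}$ and $n_0\ge K\eps^{-2}$, then
\[
(1-11\eps)\,Kn\Pi\le\Price\le Kn\Pi .
\]
The upper bound is achieved online. The lower bounds hold already for ranking systems of metric spaces.
\end{theorem}
\begin{proof}
The first assertion and the upper bound are Proposition \ref{p:upper}.

Under the hypotheses involving $\eps$, Proposition \ref{p:hub} applies at every checkpoint. Lemma \ref{l:sum}, with $\alpha=(1-6\eps)K$ and $\beta=1-5\eps$, gives the second lower bound.

For the first lower bound with $K<1000$, Proposition \ref{p:line} at $t=0$ gives $\Price\ge(c_0/1000)Kn\Pi$. For $K\ge1000$, apply Proposition \ref{p:hub} with $\eps=1/10$ to the checkpoints $n_i\ge100K$. By (\ref{e:window}), the others contribute at most $1+\ln100<6$ to $\Pi$. Thus
\[
\Price\ge Kn\max\{1,(\Pi-6)/5\}\ge Kn\Pi/11 .\qedhere
\]
\end{proof}

In particular, when objects arrive one at a time, $\Price\sim Kn\ln(n/n_0)$ as $K$, $n_0/K$ and $n/n_0$ tend to infinity.

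\subsection{Are the hypotheses needed?}
\subsubsection{Does the arrival order need to be random?}
Coherence holds in any order, but sparsity does not. Take the hub space with $\eps=1/10$ and $n\ge10^4$. Lemma \ref{l:scale} with $\ell=n/100$ supplies $j$ with $L_{j-1}\ge n/200$. Let $S_0$ consist of $V$, one point of $A_j$ and one of $B_j$, and let $S_1=U$. For $2\le K\le|V|$, Lemma \ref{l:expose} shows that every coherent schedule costs at least $|V|\,n/200>n^2/250$.

\subsubsection{Do the digraphs need to be faithful?}
The lower bound requires it. Let $X_i$ instead be the union of the $K$-NN digraphs of $S_0,\dots,S_i$, with lists ordered by the ranking system. Adding objects never improves a rank, so $X_{i-1}=X_i[S_{i-1}]$. By Lemma \ref{l:examples}(b) and Theorem \ref{th:largest}, no cluster splits. Given $S_i$, each of its $Kn_i$ nearest neighbor arcs has a newly arrived end with probability at most $2\pi_i$. Hence $\E\,e(X_r)\le2K\sum_i n_i\pi_i=2Kn$.

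These lists have gaps, however. An object missing from $\Gamma(x)$ may then be counted as a voter for $xz$ although $x$ really ranks it ahead of $z$.

\subsection{Open problems}
\subsubsection{The constant for small $K$}
For fixed $K$ and arrivals one at a time, does $\Price/(Kn\Pi)$ converge as $n\to\infty$, and to what?

\subsubsection{A single cut-off}
The hub space uses cut-offs which grow with the data. For one fixed integer $t<K$, Propositions \ref{p:upper} and \ref{p:line} place the price between $c_tn\Pi$ and $Kn\Pi$. What is the true dependence on $K$?

\subsubsection{Influence of early arrivals}
Anchoring gives early arrivals longer lists, and \cite[Section 2.9]{dgl} cautions that long lists carry extra influence. What statistical effect does this have on the clusters?

\end{document}
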